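# Minimum irreducible infeasible sets and their fractional lower bound: a trichotomy for finite constraint languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a smallest irreducible infeasible set (IIS) of constraints or of variables in an inconsistent constraint satisfaction problem is a set covering problem. The optimum $\tau^*$ of its linear relaxation is a lower bound on the size $\tau$ of such a set. For every fixed finite constraint language on a finite domain, we classify how large $\tau$ can be on instances with $n$ variables when $\tau^*$ is at most a sufficiently large constant. The worst case is bounded if the language has width 1, between logarithmic and polylogarithmic if it has bounded width but not width 1, and linear otherwise. The main step is the inequality $\tau\le(\log n)^{O(\tau^*)}$ for languages of bounded width, together with a polynomial algorithm that finds an IIS of this size. Over such a language, an instance in which every assignment violates a fraction $\varepsilon$ of the constraints therefore has an IIS of size $(\log n)^{O(1/\varepsilon)}$. The best earlier general bound that we know of is a power of $n$, for instances of bounded degree. We also exhibit a language of bounded width on three values for which the exponent must grow linearly with $\tau^*$.

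*Keywords:* Set covering; Constraint satisfaction; Irreducible infeasible sets; Fractional covers; Bounded width

## 1. Introduction

Let $E_1,\ldots,E_m$ be sets with nonempty union $E$, and for $e\in E$ let $F(e)=\{j: e\in E_j\}$. A *cover* is a subset of $\{1,\ldots,m\}$ that meets every $F(e)$. A *fractional cover* is a nonnegative weighting $\omega$ of $\{1,\ldots,m\}$ that gives weight at least 1 to every $F(e)$. We compare two numbers:

- the minimum size $\tau$ of a cover;
- the minimum total weight $\tau^*$ of a fractional cover, which we call the *fractional bound*.

Clearly $1\le\tau^*\le\tau$. In the Large Set Covering Problem of Galinier and Hertz [11], the set $E$ is too large to be listed. Their main application takes $E$ to be the set of assignments of an inconsistent constraint satisfaction problem (CSP). The minimal covers are then the irreducible infeasible sets (IISs), which explain the inconsistency. Their procedure LOWER_BOUND_2 estimates $\tau$ from below, and they show by an example that it can miss the optimum. Its output never exceeds $\lceil\tau^*\rceil$ (see Section 5). The same relaxation is used in recent exact methods for minimum IISs [10].

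When does a small lower bound guarantee a short explanation? The inequality $\tau\le(1+\ln|E|)\tau^*$ of Lovász [17] says little here, since $\ln|E|$ is proportional to the number $n$ of variables. We answer the question for every finite constraint language on a finite domain. When $\tau^*$ is at most a large enough constant, the largest possible $\tau$ is bounded, polylogarithmic in $n$, or linear in $n$. In particular, no such language has a worst case of order $\sqrt n$ or $\log\log n$.

Section 2 states the classification and compares it with earlier work. The upper bounds are proved in Section 3, by means of an algorithm, and the lower bounds in Section 4. Section 5 draws consequences for LOWER_BOUND_2 and for large feasible sets, and Section 6 concludes. The $k$-colouring problem serves as a running example. We write $\log$ for the logarithm in base 2.

## 2. Irreducible infeasible sets over a fixed constraint language

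A *language* $\Gamma$ is a finite set of nonempty relations on a finite domain $D$. We write $d=|D|$, and $r$ for the largest arity. An *instance* over $\Gamma$ has a set $V$ of $n$ variables and a list of *constraints*, each requiring a tuple of variables to belong to a relation of $\Gamma$. For a constraint $c$, let $V(c)$ be its set of variables and $\mathrm{Sol}(c)\subseteq D^{V(c)}$ the set of assignments that satisfy it. We assume $\mathrm{Sol}(c)\ne\emptyset$, since otherwise $c$ alone explains the inconsistency. We also assume $n\ge4$, adding unused variables if necessary.

We follow the terminology of [11]. A set of constraints is *feasible* if some complete assignment satisfies all of them, and the instance is *inconsistent* if the set of all its constraints is infeasible. An assignment of a set $U\subseteq V$ is *legal* if, for each constraint $c$, its restriction to $U\cap V(c)$ extends to a member of $\mathrm{Sol}(c)$. The set $U$ is *feasible* if it has a legal assignment. An *IIS* of constraints or of variables is an inclusionwise minimal infeasible set.

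An inconsistent instance defines two covering problems whose covers are the infeasible sets. In the first, $e$ is a complete assignment and $F(e)$ is the set of constraints that it violates. In the second, $e$ is a legal partial assignment and $F(e)$ is the set of variables that it leaves without a value. We denote the corresponding numbers by $\tau_C,\tau_C^*$ and $\tau_V,\tau_V^*$. If every complete assignment violates at least a fraction $\varepsilon$ of the constraints, then uniform weights show that $\tau_C^*\le1/\varepsilon$.

**Property 1.** *Every inconsistent instance satisfies $\tau_V\le r\tau_C$ and $\tau_V^*\le r\tau_C^*$.*

**Proof.** The variables of an infeasible set of constraints form an infeasible set. Given a fractional cover $\omega$ on the constraints, give each variable the total weight of the constraints containing it. When a legal partial assignment $e$ is completed arbitrarily, every violated constraint contains a variable of $F(e)$. Hence $F(e)$ has weight at least 1. □

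It is therefore enough to bound $\tau_C$ from above in terms of $\tau_V^*$, and to construct instances with small $\tau_C^*$ and large $\tau_V$.

A language has *bounded width* if, for some fixed $k$, enforcing local consistency on sets of $k$ variables detects all its inconsistent instances [2,8]. It has *width 1* if arc consistency suffices. By [7,8], the latter holds exactly when there is a *set function*, that is, a map $f$ from the nonempty subsets of $D$ to $D$ such that

$$(f(\mathrm{pr}_1R'),\ldots,f(\mathrm{pr}_kR'))\in R$$

for every $k$-ary $R\in\Gamma$ and every nonempty $R'\subseteq R$. Here $\mathrm{pr}_j$ is the projection on coordinate $j$. For illustration, Horn clauses of bounded length have width 1. The 2-colouring problem and 2-SAT have bounded width but not width 1. The $k$-colouring problem with $k\ge3$ does not have bounded width.

Let $g_\Gamma(n,t)$ be the largest value of $\tau$ among the inconsistent instances over $\Gamma$ with at most $n$ variables and $\tau^*\le t$, or 0 if there is none. The next two theorems hold both for $(\tau,\tau^*)=(\tau_C,\tau_C^*)$ and for $(\tau,\tau^*)=(\tau_V,\tau_V^*)$.

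**Theorem 1.** *For every language $\Gamma$ there are positive constants $\kappa$, $K$ and $t_0$ such that the following hold for all $t\ge t_0$ and all sufficiently large $n$.*

*(a) If $\Gamma$ has width 1, then $g_\Gamma(n,t)\le2^{Kt}$.*

*(b) If $\Gamma$ has bounded width but not width 1, then $\kappa\log n\le g_\Gamma(n,t)\le(\log n)^{Kt}$.*

*(c) If $\Gamma$ does not have bounded width, then $\kappa n\le g_\Gamma(n,t)\le Ktn$.*

*The upper bounds hold for all $t\ge1$ and $n\ge4$. In cases (a) and (b), an IIS meeting the upper bound with $t=\tau^*$ can be found in deterministic polynomial time.*

**Theorem 2.** *There are a language $\Gamma_0$ of bounded width on three values and positive constants $\kappa$, $t_0$ such that, for each fixed $t\ge t_0$ and all sufficiently large $n$,*

$$g_{\Gamma_0}(n,t)\ge(\log n)^{\kappa t}.$$

The closest earlier results come from property testing, because a tester with one-sided error can reject only after seeing an infeasible set. Goldreich and Ron [12] find odd cycles of polylogarithmic length in graphs of bounded degree that are far from 2-colourable. For 2-SAT, short contradictory cycles are implicit in the directed multicut method of Klein et al. [13].

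For an arbitrary language of bounded width, Yoshida [21] recently gave a one-sided tester with $\widetilde O(n^{1-\alpha})$ queries. It yields an IIS of that size when each variable occurs in at most $\Delta$ constraints and every assignment violates at least $\varepsilon\Delta n$ constraints. The constant $\alpha>0$ depends on $\Gamma$, $\Delta$ and $\varepsilon$. Theorem 1 lowers this size to $(\log n)^{K/\varepsilon}$, needs no degree bound, and allows arbitrary weights. Our algorithm reads the whole instance, so it does not improve the number of queries.

The upper bound in (b) and Theorem 2 are the main contributions. The remaining parts adapt known arguments, and we prove them in the form needed here. Part (a) is close to the work on almost satisfiable Horn and width 1 instances in [15,20,22]. The lower bound in (b) uses the large girth construction of Feder and Vardi [8]. The lower bound in (c) follows the route taken for testing by Bogdanov et al. [5] and Fei [9].

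## 3. Finding small infeasible sets

A language is a *core* if every map $D\to D$ that preserves its relations is a bijection. Every language retracts onto a core, obtained by restricting it to a subset of $D$, and this preserves width 1 and bounded width [4]. Composing assignments with the retraction shows that the feasible sets of constraints and of variables do not change. Neither do the fractional covers, which are the weightings that give weight at least 1 to the complement of each feasible set. We may thus assume in this section that $\Gamma$ is a core.

A relation is *definable* if it is the set of values taken by a tuple of variables, possibly with repetitions, in the solutions of some instance over $\Gamma$. This is the usual primitive positive definability. Definable relations are closed under conjunction and existential quantification.

Suppose that each variable $v$ has a current domain $D_v\subseteq D$. A *step* from $u$ to $v$ is a triple $s=(u,c,v)$ with $u,v\in V(c)$, where $u=v$ is allowed. For $A\subseteq D$ we set

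$$A+s=\{\sigma(v):\ \sigma\in\mathrm{Sol}(c),\ \sigma(u)\in A,\ \sigma(x)\in D_x\text{ for all }x\in V(c)\}.$$

A *walk* $p$ is a sequence of steps, each starting where the previous one ends. It is *closed at $v$* if it starts and ends at $v$. The set $A+p$ is obtained by applying the steps in order, and it is monotone in $A$. We write $p+q$ for concatenation and $jp$ for $j$ repetitions of a closed walk.

### 3.1. The PROPAGATION algorithm

A solution within the current domains cannot give $v$ a value $a$ if $a\notin\{a\}+p$ for some closed walk $p$ at $v$. The following algorithm applies this test to short walks, for a limited number of rounds.

**Algorithm PROPAGATION$(L,T)$**

*Input:* an instance and two positive integers $L$ and $T$

*Output:* an infeasible set of constraints, or a failure message

1. Set $D_v^0:=D$ for all $v\in V$, and $i:=0$.
2. For each $v$ and each $a\in D_v^i$, search for a closed walk $p$ at $v$ with at most $L$ steps such that $a\notin\{a\}+p$, with respect to the domains $D_u^i$. If one is found, mark $(v,a)$. Let $S(v,a)$ consist of the constraints of $p$ and the members of all sets $S(u,b)$ such that $u$ occurs in a constraint of $p$ and $b\notin D_u^i$.
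3. Obtain each $D_v^{i+1}$ from $D_v^i$ by deleting the marked values, and set $i:=i+1$.
4. If some $D_v^i$ is empty then STOP: return $\bigcup_{a\in D}S(v,a)$.
5. If $i=T$ then STOP with a failure message. Otherwise go to Step 2.

**Property 2.** *A set returned by PROPAGATION$(L,T)$ is infeasible and has at most $(2rdL)^T$ constraints.*

**Proof.** We show by induction on the round that no complete assignment $e$ satisfying $S(v,a)$ has $e(v)=a$. By the induction hypothesis, $e(u)\in D_u^i$ for every variable $u$ in a constraint of the walk $p$. As $e$ also satisfies these constraints, $e(v)\in\{e(v)\}+p$, and so $e(v)\ne a$. The returned set leaves no value for $v$ and is therefore infeasible.

The sets built in the first $i$ rounds have size at most $h_i$, where $h_0=0$ and $h_{i+1}=L(1+rdh_i)$. Then $1+rdh_{i+1}\le2rdL(1+rdh_i)$, which gives $dh_T\le(2rdL)^T$. □

For the 2-colouring problem, the first round empties the domain of each vertex lying on an odd cycle of length at most $L$. With $L=1$ the algorithm enforces arc consistency, and without limits on $L$ and $T$ it enforces Kozik's singleton linear arc consistency [14]. Yoshida's tester [21] also uses a bounded number of rounds of closed walk tests, with a counting argument like the next one. What we have to prove is that walks of polylogarithmic length suffice.

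**Property 3.** *Let $t$ be a positive integer, and let $\omega$ be a nonnegative weighting of $V$ with total at most $t$. If PROPAGATION$(L,3dt)$ fails, then there are nonempty definable domains $D_v$ and a set $Z_1\subseteq V$ with $\omega(Z_1)\le1/3$ such that, with respect to these domains,*

$$A\subseteq A+p\tag{1}$$

*for all $v\notin Z_1$, all $A\subseteq D_v$ and all closed walks $p$ at $v$ with at most $L$ steps.*

**Proof.** Each domain shrinks in at most $d$ of the $3dt$ rounds. So for some $i$ the set $Z_1=\{v:D_v^{i+1}\ne D_v^i\}$ has weight at most $1/3$. Take $D_v=D_v^i$. Then (1) says that no value of a variable outside $Z_1$ was marked in this round. The domains are definable by induction on $i$, since $a\in\{a\}+p$ is an existentially quantified conjunction of constraints and of memberships in earlier domains. □

Notice that the walks in (1) may pass through $Z_1$. Let $\mathrm{Sol}'(c)$ be the set of members of $\mathrm{Sol}(c)$ that respect the domains $D_v$. Applying (1) to single values and to the walk $(v,c,v)$ gives

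$$\{\sigma(v):\sigma\in\mathrm{Sol}'(c)\}=D_v\qquad\text{for all }v\in V(c)\setminus Z_1.\tag{2}$$

### 3.2. Languages of width 1

**Property 4.** *If $\Gamma$ has width 1 and $t$ is an integer, then PROPAGATION$(1,3dt)$ returns a set on every inconsistent instance with $\tau_V^*\le t$.*

**Proof.** Suppose that it fails, and apply Property 3 to an optimal fractional cover $\omega$ on the variables. Let $f$ be a set function, and give each $v\notin Z_1$ the value $f(D_v)$.

Consider a constraint $c$ with a variable outside $Z_1$. By (2), $\mathrm{Sol}'(c)$ is nonempty, and applying $f$ to its projections gives a member of $\mathrm{Sol}(c)$ that agrees with our assignment. The assignment is thus legal. It leaves out weight at most $1/3$, which is impossible for a fractional cover. □

### 3.3. Decomposing a directed graph

The next statement is a form of the region growing technique of Leighton and Rao [16]; see also [13], and Seymour [19] for a sharper version. We include a proof for vertex weights.

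**Property 5.** *Let $G$ be a directed graph with $N\ge2$ vertices and nonnegative vertex weights of total $W>0$, and let $0<\eta\le1$. There is a vertex set $Z$ of weight at most $\eta W$ with the following property. Whenever $x$ and $y$ lie in the same strong component of $G-Z$, the graph $G$ has a directed path from $x$ to $y$ of length at most $10\eta^{-1}\log^2N$.*

**Proof.** Add $W/N$ to each weight and call the new weights $w$. Their total is $2W$. Set $\delta=\eta/(2\log N)$ and $\rho=\lceil\delta^{-1}\log(2N)\rceil$. Then $2\rho\le10\eta^{-1}\log^2N$ and $(1+\delta)^\rho\ge2^{\delta\rho}\ge2N$.

We prove the following by induction on $|X|$. Each nonempty vertex set $X$ contains a set $Z$ with $w(Z)\le\delta w(X)\log|X|$ such that vertices in the same strong component of $G[X]-Z$ are at distance at most $2\rho$ in $G$. Taking all vertices for $X$ gives the result.

If all distances in $G[X]$ are at most $2\rho$, take $Z=\emptyset$. Otherwise, the distance in $G[X]$ from some $x$ to some $y$ exceeds $2\rho$. In $G[X]$, the out-ball of radius $\rho$ around $x$ and the in-ball of radius $\rho$ around $y$ are then disjoint. By symmetry, assume that the first has at most $|X|/2$ vertices.

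Let $B_j$ be the out-ball of radius $j$ around $x$ in $G[X]$. Since $w(B_\rho)\le2Nw(B_0)$, some $j<\rho$ satisfies $w(B_{j+1})\le(1+\delta)w(B_j)$. Delete $B_{j+1}\setminus B_j$. No arc goes from $B_j$ to $X\setminus B_{j+1}$, so every remaining strong component lies in one of these two sets. Apply the induction hypothesis to both. The total weight deleted is at most

$$\delta w(B_j)+\delta w(B_j)(\log|X|-1)+\delta w(X\setminus B_{j+1})\log|X|\le\delta w(X)\log|X|.\qquad\square$$

### 3.4. Languages of bounded width

We use the following theorem on so-called $pq$-instances.

**Theorem A** (Kozik [14]; see also [6]). *Let $\Gamma$ be a core of bounded width. Consider an instance with nonempty domains $D_v$, whose domains and constraint relations are definable. It has a solution if the following two conditions hold.*

*(i) The projection of each constraint on each of its variables $v$ is $D_v$.*

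*(ii) For every variable $v$, all closed walks $p,q$ at $v$ and every $a\in D_v$, there is a $j\ge0$ with $a\in\{a\}+j(p+q)+p$.*

Condition (ii) concerns walks of any length, while (1) concerns only short ones. To pass from (1) to (ii), we decompose a graph whose vertices are pairs made of a variable and a set of values. Such pairs are a standard tool in the work of Barto and Kozik [2,3]. Set

$$L(t)=\lceil30\cdot2^d\,t\log^2(2^dn)\rceil+1.$$

**Property 6.** *If $\Gamma$ is a core of bounded width and $t$ is an integer, then PROPAGATION$(L(t),3dt)$ returns a set on every inconsistent instance with $\tau_V^*\le t$.*

**Proof.** Write $L=L(t)$ and suppose that the algorithm fails. Let $\omega$ be an optimal fractional cover on the variables, and take the domains $D_v$ and the set $Z_1$ of Property 3. All sets $A+p$ below refer to these domains.

Let $G$ have a vertex $(v,A)$ of weight $\omega(v)$ for each $v\in V$ and each $A\subseteq D$. For each step $s$ from $u$ to $v$ and each $A$, it has an arc from $(u,A)$ to $(v,A+s)$. The total weight is at most $2^dt$. Property 5 with $\eta=1/(3\cdot2^dt)$ gives a set $Z$ of weight at most $1/3$ such that the following holds.

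(∗) If $(u,A)$ and $(v,B)$ lie in the same strong component of $G-Z$, then $A+z=B$ for some walk $z$ from $u$ to $v$ in the original instance with at most $L-1$ steps.

Let $Z_2$ be the set of variables that appear in $Z$, and let $U=V\setminus(Z_1\cup Z_2)$. Then $\omega(V\setminus U)\le2/3$.

Define an instance $P_U$ on $U$, with domains $D_v$, by projecting $\mathrm{Sol}'(c)$ on $V(c)\cap U$ for each constraint $c$ that meets $U$. Its relations are definable, and (2) gives condition (i). Each step of $P_U$ is a step of the original instance between variables of $U$, and it acts on sets in the same way.

We now verify (ii). Let $p,q$ be closed walks at $v$ in $P_U$, and let $a\in D_v$. Every map from a finite set to itself has an idempotent power. We can thus choose $j\ge1$ such that the walk $w=j(p+q)$ satisfies $X+w+w=X+w$ for all $X\subseteq D_v$. Put $A=\{a\}+w$, so that $A+w=A$.

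Let $s_1,\ldots,s_k$ be the steps of $w$, let $v=v_0,v_1,\ldots,v_k=v$ be the variables visited, and put $A_h=A+s_1+\cdots+s_h$. Then $A_0=A_k=A$. The pairs $(v_h,A_h)$ form a closed directed walk in $G-Z$, so (∗) applies to any two of them.

We first show that, for $1\le h\le k$,

$$b\in D_{v_{h-1}}\setminus A_{h-1}\quad\Longrightarrow\quad\{b\}+s_h\not\subseteq A_h.\tag{3}$$

By (∗), there is a walk $z$ from $v_h$ back to $v_{h-1}$, with at most $L-1$ steps, such that $A_h+z=A_{h-1}$. The walk $s_h+z$ is closed at $v_{h-1}\notin Z_1$ and has at most $L$ steps. Hence $b\in\{b\}+s_h+z$ by (1). If $\{b\}+s_h$ were contained in $A_h$, we would get $b\in A_h+z=A_{h-1}$. This proves (3).

Suppose that $a\notin A$. Starting from $b_0=a$, we can use (3) to choose successively $b_h\in(\{b_{h-1}\}+s_h)\setminus A_h$. Then $b_k\in\{a\}+w=A$ while $b_k\notin A_k=A$, which is absurd. Therefore $a\in A$.

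Since $w$ begins with $p$, the pair $(v,A+p)$ is one of the pairs $(v_h,A_h)$. By (∗), we have $A+p=A+z$ for a closed walk $z$ at $v$ with fewer than $L$ steps. Now (1) gives

$$a\in A\subseteq A+z=A+p=\{a\}+j(p+q)+p,$$

which is condition (ii).

By Theorem A, $P_U$ has a solution. It is a legal assignment of $U$ in the original instance and leaves out weight at most $2/3$. This contradicts the choice of $\omega$. □

For the 2-colouring problem, the argument reduces to a familiar one. If there is no short odd cycle, then $(v,\{0\})$ and $(v,\{1\})$ are far apart in $G$. The decomposition separates them, and the remaining graph is bipartite. In general, Property 5 does not destroy the long paths that lead from one strong component to another. Implication (3) is what allows us to ignore these paths.

### 3.5. The SMALL-IIS algorithm

The fractional cover and the decomposition are used only in the analysis. The algorithm needs neither of them.

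**Algorithm SMALL-IIS**

*Input:* an inconsistent instance over a fixed language $\Gamma$ of bounded width

*Output:* an IIS of constraints and an IIS of variables

1. Replace $\Gamma$ by its core and set $t:=1$.
2. Set $L:=1$ if $\Gamma$ has width 1, and $L:=L(t)$ otherwise.
3. Run PROPAGATION$(L,3dt)$. If it fails, set $t:=t+1$ and go to Step 2.
4. Scan the returned set, deleting each constraint whose deletion keeps the set infeasible. Output the result $S$.
5. Reduce the set of variables of $S$ in the same way, and output the result.

Steps 4 and 5 are the algorithm called REMOVAL in [11].

**Property 7.** *SMALL-IIS runs in polynomial time. Both outputs have size at most $(\log n)^{K'\tau_V^*}$, and at most $2^{K'\tau_V^*}$ if $\Gamma$ has width 1, where $K'$ depends only on $\Gamma$.*

**Proof.** By Properties 4 and 6, Step 3 succeeds for some $t\le\lceil\tau_V^*\rceil\le\min\{n,2\tau_V^*\}$. Each search for a closed walk is a breadth-first search from $(v,\{a\})$ in the graph of pairs, which has $2^dn$ vertices. The feasibility tests of Steps 4 and 5 are instances over a fixed finite set of definable relations. They reduce to instances over $\Gamma$ and take polynomial time.

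By Property 2, $|S|\le(2rdL)^{3dt}$, and the second output has at most $r|S|$ variables. This settles the case $L=1$. In the other case, if $t\le\log n$ then $L=O(\log^3n)$, and so $|S|\le(\log n)^{O(t)}$. If $t>\log n$, we use the fact that an IIS has no repeated constraint. It gives $|S|\le|\Gamma|n^r\le2^{O(t)}\le(\log n)^{O(t)}$. □

Together with Property 1, this proves the upper bounds and the algorithmic statement in Theorem 1(a) and (b). The upper bound in (c) follows from $\tau_V\le n$ and from $\tau_C\le(1+n\ln d)\tau_C^*$ [17].

## 4. Lower bounds

### 4.1. Languages that do not have width 1

**Property 8.** *Suppose that $\Gamma$ does not have width 1. There are $\beta,\gamma\in(0,1]$ such that, for every large $N$, some instance over $\Gamma$ has the following properties.*

- *It has at most $2^dN$ variables and between $N$ and $N/\beta$ constraints, none with a repeated variable.*
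- *Every complete assignment violates at least $N$ constraints.*
- *Every set of at most $\gamma\log N$ variables is feasible.*

**Proof.** Call *pattern* a pair $(R,R')$ with $R\in\Gamma$ and $\emptyset\ne R'\subseteq R$. Let $Q$ be the number of patterns, and set $\lambda=16\cdot2^dd^{r+1}$. The variables are the pairs $(A,x)$ with $\emptyset\ne A\subseteq D$ and $1\le x\le N$. For each pattern, create $\lambda N$ constraints

$$R\big((\mathrm{pr}_1R',x_1),\ldots,(\mathrm{pr}_kR',x_k)\big),$$

where all indices $x_j$ are chosen independently and uniformly.

Fix a complete assignment, and let $f(A)$ be a most frequent value among the variables $(A,x)$. Since $f$ is not a set function, it fails on some pattern. Each constraint of that pattern is violated with probability at least $d^{-r}$. By the Chernoff bound, fewer than $2N$ of them are violated with probability at most $\exp(-\lambda Nd^{-r}/8)=\exp(-2^{d+1}dN)$. There are at most $\exp(2^ddN)$ assignments. So, with probability tending to 1, all of them violate at least $2N$ constraints.

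Consider the incidence multigraph, which has one edge for each occurrence of a variable in a constraint. A cycle through $\ell\ge1$ constraints is specified by these constraints and two positions in each. It requires $\ell$ independent coincidences of indices, so the expected number of such cycles is at most $(Q\lambda Nr^2)^\ell N^{-\ell}$.

Set $\gamma=1/(2\log(Q\lambda r^2))$. The expected number of cycles with $\ell\le\gamma\log N$ is at most $2\sqrt N$. Hence some outcome has at most $N$ of them and also has the property of the previous paragraph but one: all assignments violate at least $2N$ constraints. Delete one constraint from each of these cycles. The first two claims follow with $\beta=1/(Q\lambda)$, since a repeated variable is a cycle with $\ell=1$.

Now let $|U|\le\gamma\log N$. The subgraph induced by $U$ and all the constraints is a forest. Root each tree that meets $U$ at a variable $(A,x)$, and give this variable a value in $A$. Then move away from the root. At a constraint with pattern $(R,R')$, choose a tuple of $R'$ that agrees with the parent variable, and use it to assign the child variables. Each variable $(A,x)$ receives a value in $A$, so such a tuple always exists. The resulting assignment of $U$ is legal. □

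These instances have $\tau_C^*\le1/\beta$ and $\tau_V>\gamma\log N$. Taking $N=\lfloor n/2^d\rfloor$ and using Property 1 completes the proof of Theorem 1(b).

### 4.2. Languages that do not have bounded width

A *polymorphism* is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. It is a *weak near-unanimity* operation if $f(a,\ldots,a)=a$ and the value $f(a,\ldots,a,b,a,\ldots,a)$ does not depend on the position of $b$. We need two parts of the characterisation of bounded width.

**Theorem B** (Barto and Kozik [2]; see the survey [4] for this formulation and its other sources).

*(i) A language with weak near-unanimity polymorphisms of all arities $k\ge3$ has bounded width.*

*(ii) If $\Gamma$ does not have bounded width, then it pp-constructs linear equations modulo some prime $p$. In particular, there are an integer $k$, maps $\varphi:\mathbb Z_p\to D^k$ and $\psi:D^k\to\mathbb Z_p$, and definable relations $R_b\subseteq(D^k)^3$ for $b\in\mathbb Z_p$, such that*

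$$x+y+z=b\ \Longrightarrow\ (\varphi(x),\varphi(y),\varphi(z))\in R_b,$$

$$(X,Y,Z)\in R_b\ \Longrightarrow\ \psi(X)+\psi(Y)+\psi(Z)=b.$$

**Property 9.** *Suppose that $\Gamma$ does not have bounded width. There are $\beta,\gamma>0$ such that, for every large $N$, some instance over $\Gamma$ with $O(N)$ variables has the following properties. Every complete assignment violates at least a fraction $\beta$ of the constraints, and every set of at most $\gamma N/3$ variables is feasible.*

**Proof.** Take the data of Theorem B(ii) and set $\lambda=\lceil16\ln p\rceil$. Choose independently $\lambda N$ equations $x_i+x_j+x_l=b$ in $N$ unknowns, each with a uniform triple of distinct unknowns and a uniform $b$. By Hoeffding's inequality, the probability that some assignment violates fewer than a quarter of the equations is at most $p^N\exp(-\lambda N/8)\le p^{-N}$.

In a minimal unsolvable subsystem, every unknown that occurs does so at least twice. If there are $w$ such unknowns, the subsystem therefore has at least $s=\lceil2w/3\rceil$ equations. For $w\le\gamma N$, with $\gamma$ a small enough constant, the probability that some $w$ unknowns contain $s$ equations is at most

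$$\binom Nw\binom{\lambda N}s\Big(\frac wN\Big)^{3s}\le\Big(\frac{3N}w\Big)^w\Big(\frac{5\lambda w^2}{N^2}\Big)^{2w/3}\le\big(3(5\lambda)^{2/3}\gamma^{1/3}\big)^w\le4^{-w}.$$

These probabilities sum to at most $1/3$. We can thus fix a system in which every assignment violates at least a quarter of the equations, while the equations contained in any set of at most $\gamma N$ unknowns are solvable.

We translate this system into an instance over $\Gamma$. Let $\varphi_1,\ldots,\varphi_k:\mathbb Z_p\to D$ be the coordinates of $\varphi$. Create a variable $[i,\alpha]$ for each unknown $x_i$ and each function $\alpha\in\{\varphi_1,\ldots,\varphi_k\}$. When $\alpha$ is constant, use a single variable for all $i$. Put $X_i=([i,\varphi_1],\ldots,[i,\varphi_k])$.

Let $P_b$ be an instance that defines $R_b$ on the tuples of variables $X,Y,Z$. For each equation $x_i+x_j+x_l=b$, add a copy of $P_b$ in which $X_i,X_j,X_l$ replace $X,Y,Z$. All other variables of the copy are private to it.

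This replacement is well defined, because any values of two unknowns extend to a solution of the equation. Indeed, if a variable of $P_b$ occupies positions $h$ and $h'$ of one tuple, then $\varphi_h=\varphi_{h'}$. If it occupies these positions in two different tuples, then $\varphi_h(x)=\varphi_{h'}(y)$ for all $x,y$, so both functions are the same constant.

By the first implication of Theorem B(ii), each solution of an equation gives a solution of its copy in which $[i,\alpha]$ has the value $\alpha(x_i)$. By the second, if a complete assignment $e$ satisfies a copy, then the values $\psi(e(X_i))$ satisfy its equation. So $e$ violates a constraint in at least a quarter of the copies. The copies have bounded size, which gives $\beta$.

Finally, let $|U|\le\gamma N/3$. Let $W$ contain each unknown $x_i$ such that $[i,\alpha]\in U$ for a nonconstant $\alpha$. Let it also contain the three unknowns of each equation that has a private variable in $U$. Then $|W|\le\gamma N$, and we can solve the equations contained in $W$.

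Every other equation has an unknown outside $W$. The values on $W$ therefore extend to a solution of each equation taken separately, and hence to a solution of its copy. These solutions agree on all variables of $U$ that they share. They define a legal assignment of $U$, with arbitrary values for variables that occur in no copy. □

These instances have $\tau_C^*\le1/\beta$ and $\tau_V>\gamma N/3$. With Property 1, this completes the proof of Theorem 1.

### 4.3. The exponent must grow linearly

Let $D=\{0,1,\top\}$. The language $\Gamma_0$ consists of the unary relations $\{\top\}$ and $\{0,1\}$ and of

$$R=\{(\top,\top,\top,w):w\in D\}\ \cup\ \{(x,y,z,w):x,y,z\in\{0,1\},\text{ and }y\ne z\text{ if }w=\top\}.$$

One may read $R(x,y,z,w)$ as an edge $yz$ of a 2-colouring problem that is switched on by $w=\top$. An odd cycle of such edges, all switched on and sharing the same $x$, forces $x=\top$. This can in turn switch on other edges.

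For $k\ge3$, define $f_k(\top,\ldots,\top)=\top$. On other inputs, let $f_k$ return the majority among the arguments different from $\top$, breaking ties by the first of them. If all arguments but one equal $a$ and the remaining one is $b$, the result is $a$ when $a\ne\top$, and $b$ otherwise. So $f_k$ is a weak near-unanimity operation, and it clearly preserves the unary relations.

Now take $k$ tuples of $R$. The value $\top$ occurs at the same places in their first three coordinates, so $f_k$ returns $\top$ in all three of these coordinates or in none. In the latter case, suppose that it returns $\top$ in the fourth. Then all $k$ tuples have $w=\top$, and $z=1-y$ wherever $y\ne\top$. The second and third results therefore differ. Thus $f_k$ preserves $R$, and $\Gamma_0$ has bounded width by Theorem B(i).

**Property 10.** *There are $\beta,\gamma>0$ such that, for each fixed $k\ge1$ and every large $N$, some inconsistent instance over $\Gamma_0$ with at most $N^{4k}$ variables has $\tau_C^*\le48k/\beta^2$ and $\tau_V\ge(\gamma\log N)^k$.*

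**Proof.** Apply Property 8 to the 2-colouring problem. We obtain a multigraph $H$ with at most $4N$ vertices and $M$ edges, where $N\le M\le N/\beta$. Every 2-colouring of $H$ has at least $\beta M$ monochromatic edges, and every odd cycle has more than $\gamma\log N$ edges.

Let $\Omega=\mathbb Z_2^\rho$ with $\rho=\lceil2k\log M\rceil+1$, and let $\theta=(\beta^3/128)^{1/2}$. We need shifts $g_{i,e}\in\Omega$, for $1\le i\le k$ and each edge $e$ of $H$, with two properties.

(S1) The $M^k$ sums $g_{1,e_1}+\cdots+g_{k,e_k}$ are distinct.

(S2) $|\sum_e\chi(g_{i,e})|\le\theta M$ for each $i$ and each nontrivial character $\chi$ of $\Omega$.

As in the construction of random Cayley expanders [1], choose the shifts independently and uniformly. Then (S1) fails with probability at most $\binom{M^k}2/|\Omega|\le1/4$. By Hoeffding's inequality, (S2) fails with probability at most $2k|\Omega|\exp(-\theta^2M/2)$, which tends to 0. Suitable shifts therefore exist.

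The variables are $x_{i,u}$ for $0\le i\le k$ and $u\in\Omega$, and $y_{i,u,h}$ for $1\le i\le k$, $u\in\Omega$ and each vertex $h$ of $H$. For fixed $k$ their number is $O(N^{2k+1})$, hence at most $N^{4k}$ for large $N$. The constraints form $k+2$ layers.

- Layer 0 requires $x_{0,u}=\top$ for each $u$.
- Layer $i$, for $1\le i\le k$, has one *block* for each $u$. For each edge $e=hh'$ of $H$, the block contains the constraint $R(x_{i,u},y_{i,u,h},y_{i,u,h'},x_{i-1,u+g_{i,e}})$. Its last variable is the *premise* of $e$ in this block.
- Layer $k+1$ requires $x_{k,u}\in\{0,1\}$ for each $u$.

We claim that every complete assignment violates more than a fraction $\beta^2/16$ of some layer. Suppose that an assignment does not, and let $\mu_i$ be the fraction of the $u$ with $x_{i,u}\ne\top$. We prove by induction that $\mu_i\le\beta/4$. This holds for $i=0$.

In block $(i,u)$, let $a(u)$ be the fraction of violated constraints and $b(u)$ the fraction of edges whose premise differs from $\top$. Colour each vertex $h$ with the value of $y_{i,u,h}$, reading $\top$ as 0. If $x_{i,u}\ne\top$, each monochromatic edge has a violated constraint or a premise different from $\top$. Hence

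$$x_{i,u}\ne\top\quad\Longrightarrow\quad a(u)+b(u)\ge\beta.\tag{4}$$

By Markov's inequality, $a(u)\ge\beta/2$ for at most a fraction $\beta/8$ of the $u$.

The function $b$ is the average of $M$ translates of a 0–1 function with mean $\mu_{i-1}$. By (S2), this averaging multiplies each nontrivial Fourier coefficient by at most $\theta$ in absolute value. So $b$ has mean $\mu_{i-1}\le\beta/4$ and variance at most $\theta^2$. By Chebyshev's inequality, $b(u)\ge\beta/2$ for at most a fraction $16\theta^2/\beta^2=\beta/8$ of the $u$. Now (4) gives $\mu_i\le\beta/4$.

It follows that at least three quarters of layer $k+1$ are violated, and this contradiction proves the claim. Spreading a weight $16/\beta^2$ uniformly over each layer gives a fractional cover. Thus $\tau_C^*\le16(k+2)/\beta^2\le48k/\beta^2$.

Now let $U$ be an infeasible set of variables. Call $x_{0,u}$ *forced* if it belongs to $U$. For $i\ge1$, call $x_{i,u}$ *forced* if the edges with a forced premise in block $(i,u)$ contain an odd cycle.

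Give the value $\top$ to each forced variable and to the $y$-variables of its block. Give the value 0 to every other $x_{i,u}$, and use the $y$-variables of its block to 2-colour properly the edges with a forced premise. This satisfies layers $1,\ldots,k$ and all constraints of layer 0 that meet $U$. If no $x_{k,u}$ were forced, it would also satisfy layer $k+1$, and its restriction to $U$ would be legal.

So some $x_{k,u}$ is forced. The block of each forced $x_{i,u'}$ with $i\ge1$ has more than $\gamma\log N$ edges with a forced premise. Hence at least $(\gamma\log N)^k$ sequences $(e_k,\ldots,e_1)$ lead from $x_{k,u}$ through premises to a forced variable $x_{0,u'}$. These variables belong to $U$, and they are distinct by (S1). □

**Proof of Theorem 2.** For $t\ge192/\beta^2$, take $k=\lfloor\beta^2t/192\rfloor\ge\beta^2t/384$ and $N=\lfloor n^{1/(4k)}\rfloor$. By Properties 1 and 10, both fractional bounds are at most $t$, and both minimum sizes are at least $(\gamma\log N)^k/4$. For large $n$, this exceeds $(\log n)^{k/2}$. □

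The exponential dependence on $t$ in Theorem 1(a) is also necessary, already for Horn clauses with at most three literals. In the above construction, let "true" play the role of $\top$, and drop $H$ and the $y$-variables. Split an even number $M$ of indices $e$ into pairs, and let each pair of premises in block $(i,u)$ imply $x_{i,u}$. Then (4) holds with $\beta=1/2$. A variable is forced when both premises of one of its clauses are, and the same proof gives $\tau_C^*=O(k)$ and $\tau_V\ge2^k$.

## 5. Consequences for the solution techniques

Procedure LOWER_BOUND_2 of [11] keeps a counter $\nu(j)$, initially 0, for each index $j$. At each iteration it calls an exact procedure MIN_WEIGHT, which finds an element $e$ minimising the weight of $F(e)$ for the weights $M^{\nu(j)}$. It then increases the counters of $F(e)$ by 1. After $i\ge1$ iterations, let $B_i$ be the least number of counters whose sum is at least $i$. The procedure reports the largest $B_i$ that it has computed.

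The base $M$ exceeds $m$ in [11]. The usual multiplicative weights argument [18] shows that base 2 recovers $\tau^*$ within a constant factor.

**Property 11.** *For every base, $B_i\le\lceil\tau^*\rceil$. With base 2 and $i\ge\tau^*\log m$, we also have $B_i\ge\tau^*/3$.*

**Proof.** An optimal fractional cover $\omega$ has entries at most 1 and satisfies $\sum_j\omega(j)\nu(j)\ge i$. The left side is at most the sum of the $\lceil\tau^*\rceil$ largest counters, which proves the first claim.

For base 2, let $\Phi=\sum_j2^{\nu(j)}$. Dividing the weights by the minimum weight of a set $F(e)$ gives a fractional cover, so this minimum is at most $\Phi/\tau^*$. Hence $\Phi\le m(1+1/\tau^*)^i$ after $i$ iterations. Each counter is then at most $\log m+2i/\tau^*\le3i/\tau^*$. □

Over a language of bounded width, the value $B$ obtained in this way also gives an upper bound: $B\le\tau\le(\log n)^{O(B)}$. Over any other language, such as that of 3-colouring, there are instances on which $B$ stays bounded, whatever the base and the running time, while every IIS has linear size.

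Galinier and Hertz also study largest feasible sets, whose size they bound from above by collecting IISs. For bounded width, small IISs suffice to show that a feasible set cannot contain almost everything, in the following sense.

**Property 12.** *Let $\Gamma$ have bounded width and let $0<\varepsilon\le1$. With $K$ as in Theorem 1, the following hold for every instance over $\Gamma$ with $n\ge4$ variables and $m\ge1$ constraints.*

*(i) If all sets of at most $(\log n)^{K/\varepsilon}$ variables are feasible, then some probability distribution on the legal partial assignments gives each variable a value with probability at least $1-\varepsilon$.*

*(ii) If every complete assignment violates at least $\varepsilon m$ constraints, then there are pairwise disjoint IISs, each of size at most $(\log n)^{2K/\varepsilon}$, that together contain at least $\varepsilon m/2$ constraints.*

**Proof.** In (i) we may assume that the instance is inconsistent. Theorem 1 then gives $\tau_V^*>1/\varepsilon$. By linear programming duality, the legal partial assignments can be given nonnegative weights with total $\tau_V^*$ such that those omitting any given variable weigh at most 1. Divide these weights by $\tau_V^*$.

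For (ii), remove minimum IISs one at a time. As long as fewer than $\varepsilon m/2$ constraints have been removed, every assignment violates more than $\varepsilon m/2$ of the others. The remaining instance has $\tau_C^*\le2/\varepsilon$, and Theorem 1 applies to it. □

By Property 9, both statements fail for some $\varepsilon>0$ over every language that does not have bounded width, even if the polylogarithmic size is replaced by any function in $o(n)$.

## 6. Conclusion

We have classified the finite constraint languages on finite domains by the worst size of a minimum IIS when the fractional bound is at most a large constant. This size is bounded for width 1, between logarithmic and polylogarithmic for the other languages of bounded width, and linear in all remaining cases. The classification is the same for IISs of constraints and of variables. In particular, if a language guarantees explanations of size $o(n)$ for each fixed value of the fractional bound, then it guarantees polylogarithmic ones, and SMALL-IIS finds them in polynomial time.

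The bounds $2^{O(\tau^*)}$ and $(\log n)^{O(\tau^*)}$ are best possible for their classes, up to the constant in the exponent. We have not determined the exact exponent of each individual language of bounded width. Our constants were not optimised, and the practical value of SMALL-IIS as a starting point for the exact methods of [10,11] remains to be tested.

## References

[1] N. Alon, Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994) 271–284.

[2] L. Barto, M. Kozik, Constraint satisfaction problems solvable by local consistency methods, J. ACM 61 (1) (2014) Article 3.

[3] L. Barto, M. Kozik, Robustly solvable constraint satisfaction problems, SIAM J. Comput. 45 (2016) 1646–1669.

[4] L. Barto, A. Krokhin, R. Willard, Polymorphisms, and how to use them, in: The Constraint Satisfaction Problem: Complexity and Approximability, Dagstuhl Follow-Ups, vol. 7, 2017, pp. 1–44.

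[5] A. Bogdanov, K. Obata, L. Trevisan, A lower bound for testing 3-colorability in bounded-degree graphs, in: Proceedings of FOCS 2002, pp. 93–102.

[6] Z. Brady, Notes on CSPs and polymorphisms, arXiv:2210.07383.

[7] V. Dalmau, J. Pearson, Closure functions and width 1 problems, in: Proceedings of CP'99, Lecture Notes in Computer Science, vol. 1713, Springer, 1999, pp. 159–173.

[8] T. Feder, M.Y. Vardi, The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory, SIAM J. Comput. 28 (1998) 57–104.

[9] Y. Fei, Unbounded-width CSPs are untestable in a sublinear number of queries, arXiv:2510.27012, 2025.

[10] M. Fischetti, Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs, arXiv:2611.39046, 2026.

[11] P. Galinier, A. Hertz, Solution techniques for the Large Set Covering Problem, Discrete Appl. Math. 155 (2007) 312–326.

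[12] O. Goldreich, D. Ron, A sublinear bipartiteness tester for bounded degree graphs, Combinatorica 19 (1999) 335–373.

[13] P.N. Klein, S.A. Plotkin, S. Rao, É. Tardos, Approximation algorithms for Steiner and directed multicuts, J. Algorithms 22 (1997) 241–269.

[14] M. Kozik, Solving CSPs using weak local consistency, SIAM J. Comput. 50 (2021) 1263–1286.

[15] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, Y. Zhou, Linear programming, width-1 CSPs, and robust satisfaction, in: Proceedings of ITCS 2012, pp. 484–495.

[16] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999) 787–832.

[17] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975) 383–390.

[18] S.A. Plotkin, D.B. Shmoys, É. Tardos, Fast approximation algorithms for fractional packing and covering problems, Math. Oper. Res. 20 (1995) 257–301.

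[19] P.D. Seymour, Packing directed circuits fractionally, Combinatorica 15 (1995) 281–288.

[20] Y. Yoshida, Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP, in: Proceedings of STOC 2011, pp. 665–674.

[21] Y. Yoshida, Bounded-width CSPs are testable with sublinear queries in the bounded-degree model, arXiv:2612.05371, 2026.

[22] U. Zwick, Finding almost-satisfying assignments, in: Proceedings of STOC 1998, pp. 551–560.
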